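# The Location-Parameter-Free Method under Arbitrary Non-Regularity: Efficiency and Confidence Intervals with $o(n)$ Unknown Location Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-parameter generalized exponential, gamma, Weibull and lognormal models have unbounded likelihoods. The location-parameter-free (LPF) method avoids this difficulty by using the likelihood of a location-invariant statistic. We prove that this reduction loses no information asymptotically, for every error family that is differentiable in quadratic mean. The error density may have arbitrary jumps, poles and tails. The single location parameter may be replaced by a linear model with any design and $p=o(n)$ coefficients, and this range of $p$ is best possible. Under mild further conditions, the LPF estimator is asymptotically normal and efficient, and Wilks' theorem holds. When the Fisher information for location is infinite, the posterior of the whole location vector merges in total variation with the posterior for known shape and scale. This gives asymptotically minimax estimators and asymptotically exact confidence intervals without identifying a rate of convergence or a limit law. In the four three-parameter models, one procedure gives asymptotically exact intervals for the threshold and for each quantile, uniformly over compact sets of shape and scale values.

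***Key words:*** non-regular family; location-invariant statistics; marginal likelihood; incidental parameters; efficiency; confidence interval

## 1 Introduction

Lifetime data are often modelled by a skewed distribution that starts at an unknown threshold. An example is the three-parameter generalized exponential (GE) distribution, with distribution function
$$F(x;\alpha,\beta,\gamma)=\big(1-e^{-(x-\gamma)/\alpha}\big)^{\beta},\qquad x>\gamma .$$
Here $\alpha$ is the scale, $\beta$ the shape and $\gamma$ the location. As in the gamma and Weibull models, the density behaves like $(x-\gamma)^{\beta-1}$ at the threshold. The likelihood is unbounded when $\beta<1$, and the Fisher information for $\gamma$ is infinite when $\beta\le2$. The classical theory of Smith (1985) therefore splits into several cases, according to the value of the unknown $\beta$.

The LPF method is meant to work for all $\beta$ at once. It maximizes the likelihood of the differences between the observations. Nagatsuka and Balakrishnan (2012, 2015) developed it for the gamma and Weibull models. Prajapat, Mitra and Kundu (2024) studied its uniqueness and consistency for the GE model and used it to construct bootstrap intervals. Their paper leaves open the limit distribution of the estimator, the amount of information discarded, and the construction of intervals with proven coverage.

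We answer these questions in the general model
$$X=\gamma+Z\in\mathbb R^n,\qquad \gamma\in L,\qquad Z_1,\dots,Z_n\ \text{i.i.d. with density } f_\theta . \tag{1}$$
The parameter $\theta$ lies in an open set $\Theta\subset\mathbb R^d$. The space $L=L_n$ is a known linear subspace of $\mathbb R^n$, of dimension $p=p_n$, which contains $\mathbf 1=(1,\dots,1)^\top$. Three-parameter models have $p=1$. Larger $p$ covers separate thresholds for many batches, crossed layouts and regression. The only condition imposed on the design is $p/n\to0$, and no smoothness of $z\mapsto f_\theta(z)$ is required. The main results are as follows.

- The LPF likelihood retains all the efficient information for $\theta$ (Theorem 2.1).
- Its maximizer is efficient, and its likelihood ratio statistic is asymptotically chi-squared (Theorem 2.2).
- In the non-regular case, inference about the entire vector $\gamma$ is asymptotically as good as if $\theta$ were known (Theorems 2.3 and 2.4).
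- For $p=1$, the same intervals for the threshold and the quantiles are valid in the regular and non-regular cases, and across the transition between them (Theorems 2.5 and 3.1).

Two lines of earlier work are closest. The first keeps the dimension fixed and specifies the type of singularity. For power-type densities, Smith (1985) showed that a non-regular threshold need not affect the efficient estimation of the other parameters, and Smith (1994) treated regression. For densities with jumps, Ghosal and Samanta (1995) obtained a factorization of the posterior, and Hirano and Porter (2003) and Chernozhukov and Hong (2004) studied the optimality and validity of Bayes procedures. Port and Stone (1974) studied location estimation without regularity conditions, for a known error law.

The second line allows many nuisance parameters in smooth models. With $p$ equal strata, the profile likelihood is valid for $p=o(n^{1/2})$ and the modified profile likelihood for $p=o(n^{3/4})$ (Sartori, 2003). Orthogonalization of order $k$ reaches $p=o(n^{k/(k+1)})$, using $k$ derivatives in the nuisance parameter (Bonhomme, Jochmans and Weidner, 2026). Those methods also cover nonlinear models, which we do not consider. The use of marginal likelihoods for this problem goes back at least to Kalbfleisch and Sprott (1970). Moreira (2009) analysed invariant likelihoods in Gaussian models, and Zhang (2026) in smooth non-Gaussian panels of fixed length.

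The new step here is Lemma 2.2. It approximates a sum of functions of the unobserved errors by the *optimal value* of a bounded fitting criterion. This value is exactly invariant, and its fluctuations can be controlled without expanding any estimator of $\gamma$. The passage from such an approximation to local asymptotic normality follows Le Cam and Yang (1988), Bickel and Ritov (1997) and Hoff, Niu and Wellner (2014). The control of the likelihood through a fractional power is adapted from Ibragimov and Has'minskii (1981).

Section 2 presents the estimators and their properties. Section 3 treats the standard lifetime distributions, and Section 4 summarizes the study. Two technical proofs are given in the appendices.

## 2 Proposed Estimators and their Properties

Throughout, model (1) holds and $p/n\to0$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $L$. For a density $f$ on $\mathbb R$, write
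$$f^{\otimes}(z)=\prod_{i=1}^n f(z_i),\qquad \bar f(z)=\int_L f^{\otimes}(z+u)\,du .$$
Let $V$ be the orthogonal projection of $X$, or equivalently of $Z$, on $L^\perp$. If the errors have density $f$, then $V$ has density $\bar f$ on $L^\perp$. Given $V$, the vector $Z$ has density $f^\otimes/\bar f$ on $V+L$. The **LPF likelihood** is
$$\ell_v(\theta)=\bar f_\theta(V)=\int_L\prod_{i=1}^n f_\theta(X_i-u_i)\,du .$$
For $p=1$ it is proportional to the likelihood of the differences $X_{(i)}-X_{(1)}$.

The Fisher information of $f$ for location is
$$\kappa(f)=\sup_{g\in C_c^\infty(\mathbb R)}\{2E_fg'-E_fg^2\}\in(0,\infty].$$
It is finite if and only if $f$ has an absolutely continuous version with $\psi=-f'/f\in L^2(f)$ (Huber, 1981, Theorem 4.2). In that case $\kappa=E_f\psi^2$, $E_f\psi=0$ and $E_fg'=E_f(g\psi)$. Moreover, $\sqrt f$ has weak derivative $-\frac12\psi\sqrt f\in L^2(\mathbb R)$.

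Fix $\theta_0\in\Theta$, and put $f=f_{\theta_0}$ and $\kappa=\kappa(f)$. The family is *differentiable in quadratic mean* (DQM) at $\theta_0$, with score $s$, if
$$\big\|\sqrt{f_{\theta_0+t}}-\sqrt f-\tfrac12t^\top s\sqrt f\big\|_2=o(|t|).$$
Define
$$b=\begin{cases}E_f(s\psi)/\kappa,&\kappa<\infty,\\ 0,&\kappa=\infty,\end{cases}\qquad \tilde s=s-b\psi,\qquad J=E_f(\tilde s\tilde s^\top),$$
where $b\psi$ means $0$ if $\kappa=\infty$.

Translations are strongly continuous isometries of $L^2(\mathbb R)$. Hence the family $t\mapsto f_{\theta_0+t}(\cdot+b^\top t)$ is DQM at $0$ with score $\tilde s$. It describes the submodel $(\theta_0+t,\ \gamma-(b^\top t)\mathbf 1)$ of (1). If $J$ is nonsingular, the convolution theorem (van der Vaart, 1998, Theorem 8.8) shows that $J^{-1}$ is a lower bound for the asymptotic covariance of all regular estimators of $\theta$, invariant or not. When $\kappa=\infty$, this is also the bound for known $\gamma$.

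### 2.1 Information in the LPF Likelihood

The Fisher information in $V$ at $\theta_0$ is $I_n=\operatorname{Var}E\big(\sum_i s(Z_i)\mid V\big)$.

**Theorem 2.1.** *Suppose only that the family is DQM at $\theta_0$. Then $I_n/n\to J$. Moreover, under $\theta_0$ and for every $h\in\mathbb R^d$,*
$$\ln\frac{\ell_v(\theta_0+h/\sqrt n)}{\ell_v(\theta_0)}=\frac1{\sqrt n}\sum_{i=1}^n h^\top\tilde s(Z_i)-\frac12h^\top Jh+o_P(1).$$

The proof uses two lemmas and a proposition. Put
$$\varepsilon_n=\sqrt{(p/n)\ln(en/p)},$$
which tends to zero. For a continuously differentiable $\rho$ whose derivative is bounded and integrable, define
$$T_\rho(x)=\sup_{u\in L}\sum_{i=1}^n\rho(x_i+u_i).$$
Then $T_\rho(X)=T_\rho(Z)=T_\rho(V)$. Changing one coordinate of $x$ changes $T_\rho(x)$ by at most $2\|\rho\|_\infty$. By continuity, suprema over $L$ may be taken over a countable dense subset.

**Lemma 2.1.** *For such $\rho$, and for i.i.d. $Z_i$ with any distribution,*
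$$E\sup_{u\in L}\Big|\sum_{i=1}^n\{\rho(Z_i+u_i)-E\rho(Z_i+u_i)\}\Big|\le4\|\rho'\|_1\,n\varepsilon_n .$$

*Proof.* Since $\rho(x)=\rho(-\infty)+\int\rho'(t)1\{x>t\}\,dt$, it suffices to prove the bound $4n\varepsilon_n$ for each indicator $1\{x>t\}$.

For fixed $Z$ and $t$, the sets $\{i:Z_i+u_i>t\}$, $u\in L$, form a class of Vapnik–Chervonenkis dimension at most $p$ (Wenocur and Dudley, 1981). By Sauer's lemma, there are at most $N=(en/p)^p$ of them. Symmetrization and the maximal inequality for finitely many Rademacher sums give the bound $2\sqrt{2n\ln(2N)}\le4n\varepsilon_n$. ∎

Let $\mathcal G=\{g\in C_c^\infty(\mathbb R):E_fg'=0\}$.

**Lemma 2.2.** *Let $f$ be any density and let $g\in\mathcal G$. There is a linear combination $T^g$ of two statistics of the form $T_\rho$, with coefficients and functions $\rho$ independent of $n$, such that for every error density $f_*$,*
$$\operatorname{Var}_{f_*}\Big(T^g(Z)-\sum_{i=1}^n g(Z_i)\Big)\le Cn\big(\varepsilon_n+\|f_*-f\|_1\big).$$

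*Proof.* Write $M_\rho(t)=\int\rho(z+t)f(z)\,dz$. Call $\rho$ *peaked* if
$$M_\rho(0)-M_\rho(t)\ge c\min(1,t^2)\quad\text{for all }t\in\mathbb R .$$

First let $\rho$ be peaked, and consider
$$D=T_\rho(Z)-\sum_i\rho(Z_i)=\sup_{u\in L}\sum_i\{\rho(Z_i+u_i)-\rho(Z_i)\}\ge0 .$$
Choose a measurable $\hat u\in L$ that attains this supremum to within $1/n$. Let $W$ be the supremum in Lemma 2.1, computed under $f_*$. Since $\sum_i\{\rho(Z_i+\hat u_i)-\rho(Z_i)\}\ge-1/n$, we have
$$c\sum_i\min(1,\hat u_i^2)\le\sum_i\{M_\rho(0)-M_\rho(\hat u_i)\}\le 2W+2n\|\rho\|_\infty\|f_*-f\|_1+\frac1n . \tag{2}$$

Let $D^{(j)}$ be the value of $D$ after $Z_j$ is replaced by an independent copy. Using $\hat u$ as a candidate in the supremum defining $D^{(j)}$ gives
$$D-D^{(j)}\le\frac1n+2\sup_z|\rho(z+\hat u_j)-\rho(z)|\le\frac1n+C\min(1,|\hat u_j|).$$
The Efron–Stein inequality states that $\operatorname{Var}D\le\sum_jE(D-D^{(j)})_+^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). With (2) and Lemma 2.1, it yields
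$$\operatorname{Var}_{f_*}D\le Cn(\varepsilon_n+\|f_*-f\|_1). \tag{3}$$

It remains to express $g$ through peaked functions. Let $\phi$ be the standard normal density, $\hat f$ the characteristic function of $f$, and $\rho_0=\phi*f$. Then
$$M_{\rho_0}(0)-M_{\rho_0}(t)=\frac1{2\pi}\int e^{-\omega^2/2}|\hat f(\omega)|^2(1-\cos\omega t)\,d\omega .$$
This function is continuous and is positive for $t\ne0$. It has a positive second derivative at $0$ and a positive limit as $|t|\to\infty$. Thus $\rho_0$ is peaked.

Since $M_g'(0)=E_fg'=0$, we have $|M_g(t)-M_g(0)|\le C\min(1,t^2)$. Therefore $\rho_0+\lambda g$ is peaked for some small $\lambda>0$. Take $T^g=(T_{\rho_0+\lambda g}-T_{\rho_0})/\lambda$ and apply (3) twice. ∎

**Remark 2.1.** The lemma controls only a variance. The mean of $D$ may be much larger than $\sqrt n$, which is the usual incidental-parameter bias. A deterministic shift does not change the information in a statistic, so this mean never has to be computed.

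The functional $g\mapsto E_fg'$ on $C_c^\infty$ is bounded in the $L^2(f)$ norm exactly when $\kappa<\infty$, and it is then represented by $\psi$. An unbounded linear functional has a dense kernel. Since $C_c^\infty$ is dense in $L^2(f)$, the closure of $\mathcal G$ is
$$\overline{\mathcal G}=\begin{cases}\{\psi\}^\perp,&\kappa<\infty,\\ L^2(f),&\kappa=\infty .\end{cases} \tag{4}$$
In both cases the coordinates of $\tilde s$ belong to $\overline{\mathcal G}$.

We also use Le Cam's expansion for triangular arrays (the proof of Theorem 7.2 in van der Vaart, 1998, applies with the Lindeberg central limit theorem). Suppose that the densities $f_n,\tilde f_n$ and the functions $a_n$, with $E_{f_n}a_n=0$, satisfy
$$\sqrt{f_n}\to\sqrt f,\qquad a_n\sqrt{f_n}\to a\sqrt f,\qquad 2\sqrt n\Big(\sqrt{\tilde f_n}-\sqrt{f_n}\Big)\to a\sqrt f\quad\text{in }L^2(\mathbb R). \tag{5}$$
Put $R_n=\tilde f_n^\otimes(Z)/f_n^\otimes(Z)$ and $A_n=n^{-1/2}\sum_ia_n(Z_i)$. Then, under $f_n$,
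$$\ln R_n=A_n-\tfrac12E_fa^2+o_P(1),\qquad A_n\xrightarrow{d}N(0,E_fa^2). \tag{6}$$
The limit law of $R_n$ has mean one, and $ER_n\le1$. Hence $ER_n\to1$ and $(R_n)$ is uniformly integrable.

**Proposition 2.1.** *Assume (5) with $a\in\overline{\mathcal G}$. Let $\Lambda_n$ be the ratio of the densities of $V$ under $\tilde f_n$ and $f_n$, taken as zero where the denominator vanishes. Then, under $f_n$,*
$$E\operatorname{Var}(A_n\mid V)\to0,\qquad \int_{\mathbb R^n}\big|\tilde f_n^\otimes-\Lambda_nf_n^\otimes\big|\,dz\to0 .$$
*In particular, (6) holds with $\Lambda_n$ in place of $R_n$.*

*Proof.* Let $g\in\mathcal G$. Since $T^g$ is a function of $V$, Lemma 2.2 gives
$$\limsup_nE\operatorname{Var}(A_n\mid V)\le\limsup_n\operatorname{Var}(A_n-T^g/\sqrt n)\le E_f(a-g)^2 .$$
The right side can be made arbitrarily small, which proves the first claim.

By this and (6), the $V$-measurable variable $G_n=\exp\{E(A_n\mid V)-\frac12E_fa^2\}$ satisfies $R_n-G_n\to0$ in probability. For every $K>0$,
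$$E|R_n-E(R_n\mid V)|\le2E|R_n-G_n\wedge K|\le2E(R_n-K)_++o(1).$$
By uniform integrability, the left side tends to zero. Also $\Lambda_n\ge E(R_n\mid V)$ and $E\Lambda_n\le1$, so $E|\Lambda_n-E(R_n\mid V)|\le1-ER_n\to0$. Hence $E|R_n-\Lambda_n|\to0$. The integral in the statement equals $E|R_n-\Lambda_n|+1-ER_n$. ∎

*Proof of Theorem 2.1.* Apply Proposition 2.1 with $f_n=f$, $a_n=a=h^\top\tilde s$ and
$$\tilde f_n=f_{\theta_0+h/\sqrt n}(\cdot+b^\top h/\sqrt n).$$
Because $\mathbf 1\in L$, the translation does not affect the law of $V$. Thus $\Lambda_n=\ell_v(\theta_0+h/\sqrt n)/\ell_v(\theta_0)$, and the expansion follows.

If $\kappa<\infty$, the same invariance shows that the location score of $V$, namely $E(\sum_i\psi(Z_i)\mid V)$, is zero. So in both cases
$$h^\top I_nh/n=\operatorname{Var}E(A_n\mid V)=h^\top Jh-E\operatorname{Var}(A_n\mid V)\to h^\top Jh .\qquad∎$$

**Remark 2.2.** The condition $p=o(n)$ cannot be weakened for any family with $J\ne0$. If $L$ is spanned by $\mathbf 1$ and $p-1$ coordinate vectors, then $V$ is a location-invariant function of the other $n-p+1$ observations. Hence $I_n\le(n-p+1)J$.

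### 2.2 Parameter Estimation

To obtain uniform statements, we let the true parameter $\theta_n$ depend on $n$. The following assumptions hold for the rest of Section 2.

**(A1)** The set $\{f_\theta>0\}$ does not depend on $\theta$, and $\theta\mapsto f_\theta(z)$ is continuously differentiable for every $z$. For some $q>\max(d,2)$, the function $m(\theta)=E_\theta|s_\theta|^q$ is locally bounded, where $s_\theta=\nabla_\theta\ln f_\theta$.

**(A2)** The matrix $J$ is nonsingular. If translates of densities $f_{\vartheta_k}$, $\vartheta_k\in\Theta$, converge weakly to $f$, then $\vartheta_k\to\theta_0$.

**(A3)** The sets $\Theta_n\subset\Theta$ are compact rectangles that eventually contain a fixed neighbourhood of $\theta_0$, and $\int_{\Theta_n}\{1+m(\theta)\}\,d\theta=e^{o(n)}$.

**(A4)** $\theta_n\to\theta_0$ and $\kappa(f_{\theta_n})\to\kappa$ in $(0,\infty]$.

Assumption (A4) is automatic when $\theta_n=\theta_0$. Under (A1), truncation and Scheffé's lemma show that $E_\theta|s_\theta|^2$ is continuous. Hence $\theta\mapsto s_\theta\sqrt{f_\theta}$ is continuous in $L^2(\mathbb R)$. It follows that $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2(\mathbb R)$, and that $E_\theta s_\theta=0$.

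The **LPF estimator** $\widehat\theta_v$ is any $V$-measurable maximizer of $\ell_v$ over $\Theta_n$. With $b$ and $J$ evaluated at $\theta_0$, and $\psi_\theta=-f_\theta'/f_\theta$, put
$$\Delta_n=\frac1{\sqrt n}\sum_i(s_{\theta_n}-b\psi_{\theta_n})(Z_i),\qquad \tilde f_{n,h}=f_{\theta_n+h/\sqrt n}(\cdot+b^\top h/\sqrt n),$$
$$\Lambda_n(h)=\frac{\ell_v(\theta_n+h/\sqrt n)}{\ell_v(\theta_n)},\qquad e_n(h)=e^{h^\top\Delta_n-h^\top Jh/2},\qquad H_n=\sqrt n(\Theta_n-\theta_n).$$

If $\kappa<\infty$, then $(\sqrt{f_{\theta_n}})'$ converges weakly in $L^2$ to $(\sqrt f)'$. The norms converge by (A4), so the convergence is strong. Thus, for finite or infinite $\kappa$, condition (5) holds with $f_n=f_{\theta_n}$, $\tilde f_n=\tilde f_{n,h}$, $A_n=h^\top\Delta_n$ and $a=h^\top\tilde s$. By (6) and Proposition 2.1, $\Delta_n\xrightarrow{d}N(0,J)$ and, for each fixed $h$,
$$\Lambda_n(h)-e_n(h)\xrightarrow{P}0,\qquad \int\big|\tilde f_{n,h}^\otimes-\Lambda_n(h)f_{\theta_n}^\otimes\big|\,dz\to0 . \tag{7}$$

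**Lemma 2.3.** *For large $n$, the function $\ell_v$ is almost surely finite and continuous on $\Theta_n$. Moreover,*
$$\sup_{h\in H_n}|\Lambda_n(h)-e_n(h)|+\int_{H_n}|\Lambda_n(h)-e_n(h)|\,dh\xrightarrow{P}0 .$$

*Proof.* See Appendices A and B. ∎

**Theorem 2.2.** *For large $n$, the LPF estimator exists almost surely. It satisfies*
$$\sqrt n(\widehat\theta_v-\theta_n)=J^{-1}\Delta_n+o_P(1)\xrightarrow{d}N(0,J^{-1}),\qquad 2\ln\frac{\ell_v(\widehat\theta_v)}{\ell_v(\theta_n)}\xrightarrow{d}\chi^2_d .$$
*It is regular and efficient at $\theta_0$.*

*Proof.* Existence follows from continuity and compactness. The function $e_n$ has maximum $\exp(\Delta_n^\top J^{-1}\Delta_n/2)\ge1$. This is attained at $J^{-1}\Delta_n$, which lies in $H_n$ with probability tending to one. By Lemma 2.3, $\hat h=\sqrt n(\widehat\theta_v-\theta_n)$ satisfies
$$\exp\{-\tfrac12(\hat h-J^{-1}\Delta_n)^\top J(\hat h-J^{-1}\Delta_n)\}=\frac{e_n(\hat h)}{\max e_n}\xrightarrow{P}1,$$
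and $\Lambda_n(\hat h)=\max e_n+o_P(1)$. This proves both limits.

For regularity, take $\theta_n=\theta_0$. The law of $\widehat\theta_v$ does not depend on $\gamma$, and $E_f(\tilde ss^\top)=J$. Le Cam's third lemma then gives the same centred limit under $\theta_0+h/\sqrt n$ for every $h$. ∎

### 2.3 Location Estimation

Let $\Pi$ be the flat-prior posterior, whose density on $\Theta_n\times L$ is proportional to $f_\theta^\otimes(X-\gamma)$. Its $\theta$-marginal is the normalized LPF likelihood. Write $(\theta^*,\gamma^*)$ for a draw from $\Pi$.

Let $\Pi^0$ be the corresponding posterior when $\theta_n$ is known. Its density on $L$ is $f_{\theta_n}^\otimes(X-\gamma)/\ell_v(\theta_n)$.

**Theorem 2.3.** *Put $h^*=\sqrt n(\theta^*-\theta_n)$ and $\mu^*=\gamma^*+b^\top(\theta^*-\theta_n)\mathbf 1$. Then*
$$\big\|\Pi\{(h^*,\mu^*)\in\cdot\,\}-N(J^{-1}\Delta_n,J^{-1})\otimes\Pi^0\big\|_{TV}\xrightarrow{P}0 .$$
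*In particular, if $\kappa=\infty$, the posterior of $\gamma^*$ merges with $\Pi^0$ in total variation.*

*Proof.* The posterior density of $(h^*,\mu^*)$ on $H_n\times L$ is proportional to
$$k_1(h,\mu)=\tilde f_{n,h}^\otimes(X-\mu)/\ell_v(\theta_n).$$
Compare it with the product
$$k_2(h,\mu)=\Lambda_n(h)f_{\theta_n}^\otimes(X-\mu)/\ell_v(\theta_n).$$
Both have $h$-marginal $\Lambda_n(h)$. Since $V$ has density $\ell_v(\theta_n)$,
$$E\int_L|k_1-k_2|\,d\mu\le\int\big|\tilde f_{n,h}^\otimes-\Lambda_n(h)f_{\theta_n}^\otimes\big|\,dz\le2 .$$
By (7) and dominated convergence, $\int_{|h|\le H}\int_L|k_1-k_2|\to0$ in mean for every $H$. The remaining part is at most $2\int_{H_n\cap\{|h|>H\}}\Lambda_n$. By Lemma 2.3, this is small in probability when $H$ is large. Hence $\|k_1-k_2\|_1\xrightarrow{P}0$.

Lemma 2.3 also allows $\Lambda_n1_{H_n}$ to be replaced by $e_n$ in $k_2$. Since $\int e_n$ is bounded away from zero, normalizing proves the result. ∎

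The measure $\Pi^0$ need not converge under any rescaling. It does, however, have the exact finite-sample properties found by Pitman (1939), and Theorem 2.3 transfers them to $\Pi$.

**Theorem 2.4.**

*(i) Let $w_n:L\to[0,1]$ be arbitrary measurable loss functions. Suppose that $b=0$, or that $w_n(u+t\mathbf 1)=w_n(u)$ for all $u$ and $t$. Let $\widehat\gamma_v$ be an $L$-equivariant estimator that minimizes $a\mapsto\int w_n(a-\gamma^*)\,d\Pi$ to within $1/n$. Then*
$$\sup_{\gamma\in L}E_{\theta_n,\gamma}\,w_n(\widehat\gamma_v-\gamma)\le\inf_{\widetilde\gamma}\sup_{\gamma\in L}E_{\theta_n,\gamma}\,w_n(\widetilde\gamma-\gamma)+o(1),$$
*where the infimum is over all estimators, including those that use $\theta_n$.*

*(ii) Let $c_n\in L\setminus\{0\}$. Suppose that $b=0$, or that $c_n^\top\mathbf 1=o(\sqrt n\,|c_n|)$. Then, at the true $\gamma$,*
$$\Pi(c_n^\top\gamma^*\le c_n^\top\gamma)\xrightarrow{d}\mathrm{Uniform}(0,1).$$
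*Thus equal-tailed posterior intervals for $c_n^\top\gamma$ have asymptotically exact coverage.*

When $\kappa=\infty$, the theorem covers every bounded loss and every linear functional.

*Proof.* Let $Z'$ be a conditionally independent copy of $Z$ given $V$. Then $Z'$ has the same law as $Z$, and
$$\gamma^0=X-Z'=\gamma+Z-Z' \tag{8}$$
has conditional law $\Pi^0$ given $X$.

(i) By equivariance, the risk of $\widehat\gamma_v$ is constant and equals
$$Ew_n(\widehat\gamma_v(Z))=Ew_n(\widehat\gamma_v(Z'))=E\int w_n(\widehat\gamma_v(X)-\gamma^0)\,d\Pi^0 .$$
Under either hypothesis, $w_n(a-\gamma^*)=w_n(a-\mu^*)$. By Theorem 2.3, the risk is at most $r_n+o(1)$, where
$$r_n=E\inf_{a\in L}\int w_n(a-\gamma^0)\,d\Pi^0 .$$

The argument of Girshick and Savage (1951) shows that $r_n$ is a lower bound for the minimax risk. Fix $n$, and give $\gamma$ the uniform prior on a ball $B\subset L$. The posterior is then $\Pi^0$ conditioned on $B$. By (8), the law of $\gamma^0-\gamma$ does not depend on $\gamma$. Hence $\Pi^0(B)\to1$ in mean as the radius grows, and the Bayes risks converge to $r_n$.

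(ii) Given $V$, the variable $c_n^\top Z$ has a continuous distribution. By (8),
$$\Pi^0(c_n^\top\gamma^0\le c_n^\top\gamma)=P(c_n^\top Z'\ge c_n^\top Z\mid Z),$$
which is exactly uniform. Theorem 2.3 now settles the case $b=0$.

In the remaining case $\kappa<\infty$. Put $e=c_n/|c_n|$. Then $e^\top(\mu^*-\gamma^*)=(e^\top\mathbf 1)\,b^\top h^*/\sqrt n\to0$ in probability. It therefore suffices to show that $e^\top(Z-Z')$ puts uniformly small mass near zero. Let $k_V$ be the conditional density of $e^\top Z$ given $V$. Integrating along lines parallel to $e$ gives
$$E\|k_V\|_\infty\le\int_{e^\perp}\operatorname*{ess\,sup}_t f_{\theta_n}^\otimes(y+te)\,dy\le\tfrac12\big\|\partial_ef_{\theta_n}^\otimes\big\|_1=\tfrac12E\Big|\sum_ie_i\psi_{\theta_n}(Z_i)\Big|\le\tfrac12\sqrt{\kappa(f_{\theta_n})}.$$
Thus $P(|e^\top(Z-Z')|\le\eta)\le C\eta$ for all $\eta>0$ and all large $n$, as required. ∎

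### 2.4 Quantile Estimation

Now let $p=1$, so that $\gamma$ is a scalar. A quantile of the observations has the form $\gamma+Q(\theta)$. The threshold corresponds to $Q=0$.

**Theorem 2.5.** *Let $Q$ be continuously differentiable, and suppose that $Q\equiv0$ or $\nabla Q(\theta_0)\ne0$. Then, for finite or infinite $\kappa$,*
$$\Pi\{\gamma^*+Q(\theta^*)\le\gamma+Q(\theta_n)\}\xrightarrow{d}\mathrm{Uniform}(0,1).$$

*Proof.* The case $Q\equiv0$, $\kappa=\infty$ is contained in Theorem 2.4(ii). For the other cases, we first find the behaviour of $\tau=\sqrt n(\gamma^0-\gamma)$.

For a bounded $g$ with two bounded derivatives, put
$$W_n(t)=n^{-1/2}\sum_i\{g(Z_i)-g(Z_i-t/\sqrt n)\}.$$
Then $W_n(t)\to tE_fg'$ in probability, uniformly for bounded $t$. By (8), $Z-\tau\mathbf 1/\sqrt n$ has the same law as $Z$, so
$$EW_n(\tau)^2\le4E_fg^2+o(1).$$
For $g=\arctan$, the function $W_n$ is increasing and $E_fg'>0$. It follows that $\tau$ is tight.

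If $\kappa=\infty$, we can choose $g\in C_c^\infty$ with $E_fg'=1$ and $E_fg^2$ arbitrarily small. Hence $\tau\to0$ in probability.

If $\kappa<\infty$, put $\Xi_n=n^{-1/2}\sum_i\psi_{\theta_n}(Z_i)$. The $\Pi^0$-density of $\tau$ is proportional to
$$R_n(t)=\prod_i\frac{f_{\theta_n}(Z_i-t/\sqrt n)}{f_{\theta_n}(Z_i)} .$$
By (6) and uniform integrability, for each $t$ and $K$,
$$E\big[\,|R_n(t)-e^{t\Xi_n-\kappa t^2/2}|\,1\{|\Xi_n|\le K\}\big]\to0 .$$
These expectations are bounded uniformly in $t$ and $n$. Dominated convergence on bounded intervals and the tightness of $\tau$ show that the $\Pi^0$-law of $\tau$ merges with $N(\Xi_n/\kappa,1/\kappa)$. When $\kappa=\infty$, we read this normal law as the point mass at zero.

Put $a=\nabla Q(\theta_0)-b$ and $\sigma^2=1/\kappa+a^\top J^{-1}a$. In all the cases under consideration, $\sigma^2>0$. We have
$$\sqrt n\{\gamma^*+Q(\theta^*)-\gamma-Q(\theta_n)\}=\sqrt n(\mu^*-\gamma)+a^\top h^*+o_P(1).$$
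By Theorem 2.3, the posterior law of this variable merges weakly with $N(\nu_n,\sigma^2)$, where $\nu_n=\Xi_n/\kappa+a^\top J^{-1}\Delta_n$. Since $\tilde s\perp\psi$ when $\kappa<\infty$, we have $\nu_n\xrightarrow{d}N(0,\sigma^2)$. The probability in the theorem is therefore $\Phi(-\nu_n/\sigma)+o_P(1)$, with $\Phi$ the standard normal distribution function. This is asymptotically uniform. ∎

The resulting procedure has two steps. Neither requires $b$, $\kappa$ or the type of singularity.

**Step 1.** Maximize $\ell_v$ to estimate $\theta$, and use the $\chi^2_d$ calibration for confidence regions.

**Step 2.** Average the conditional laws $f_\theta^\otimes(X-\gamma)\,d\gamma/\ell_v(\theta)$ over $\theta$, with weights proportional to $\ell_v(\theta)$. Use the resulting joint law $\Pi$ for inference about locations and quantiles.

## 3 Illustrative Examples

Let $Z_i$ be distributed as $\alpha Y$, where $Y$ has the standard GE, gamma or Weibull law with shape $\beta$, or is lognormal with $\beta\ln Y\sim N(0,1)$. Put $\theta=(\ln\alpha,\ln\beta)\in\mathbb R^2$. Take $\Theta_n=[-K_n,K_n]^2$, where $K_n\to\infty$ and $K_n=o(n)$.

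**Theorem 3.1.** *For each of the four families, (A1)–(A3) hold at every $\theta_0$, and (A4) holds whenever $\theta_n\to\theta_0$. For the first three families, $\kappa=\infty$ exactly when $\beta\le2$.*

*Consequently, in each three-parameter model, the coverage of the likelihood ratio region for $(\alpha,\beta)$ converges to its nominal value. So does the coverage of the equal-tailed posterior interval for the threshold, and for each fixed quantile. The convergence is uniform over $\gamma\in\mathbb R$ and over $(\alpha,\beta)$ in compact subsets of $(0,\infty)^2$.*

*Proof.* With $\Psi$ the digamma function, the scores are as follows.

| Family | Score for $\ln\alpha$ | Score for $\ln\beta$ |
|---|---|---|
| GE | $Y-1-(\beta-1)Y/(e^Y-1)$ | $1+\beta\ln(1-e^{-Y})$ |
| Gamma | $Y-\beta$ | $\beta\{\ln Y-\Psi(\beta)\}$ |
| Weibull | $\beta(Y^\beta-1)$ | $1+(1-Y^\beta)\ln Y^\beta$ |
| Lognormal | $\beta^2\ln Y$ | $1-(\beta\ln Y)^2$ |

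*Moments.* For the GE law, $(1-e^{-Y})^\beta$ is uniform and $P(Y>y)\le\max(1,\beta)e^{-y}$. For the gamma law, the cumulants of $\ln Y$ are polygamma functions. In the other two cases, the law of $Y^\beta$ does not depend on $\beta$. With $q=4$, these facts give $m(\theta)\le C(\beta+1/\beta)^C$. This proves (A1) and (A3).

*Location information.* In the first three families, the density is discontinuous at $0$ when $\beta\le1$. When $\beta>1$, the function $\psi^2f$ has exact order $z^{\beta-3}$ at $0$. So $\kappa$ is finite exactly when $\beta>2$. For the lognormal law it is always finite. Where $\kappa$ is finite, it is continuous by dominated convergence. It is lower semicontinuous everywhere, being a supremum of continuous functions, so it is also continuous where it is infinite. This proves (A4).

*Nonsingularity.* As $z\downarrow0$, the two scores and $\psi$ (when $\kappa<\infty$) have exact orders $1$, $|\ln z|$ and $1/z$. For the lognormal law the orders are $|\ln z|$, $\ln^2z$ and $|\ln z|/z$. These functions are linearly independent, so $J$ is nonsingular.

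*Identifiability.* Suppose that translates of the laws with parameters $(\alpha_k,\beta_k)$ converge weakly to $f$. Pass to a subsequence along which $\beta_k$ converges in $[0,\infty]$.

If $\beta_k\to\infty$, the convergence of types theorem makes $f$ a Gumbel, reflected Gumbel or normal density. This is impossible, because $f$ is supported on a half-line.

If $\beta_k\to0$, then $Y^{\beta_k}$ converges to a uniform, exponential or lognormal law. The quartiles $y_1<y_2<y_3$ of $Y$ then satisfy $y_2/y_3\to0$, so $(y_2-y_1)/(y_3-y_2)\to0$. This ratio is unchanged by location and scale and must converge to its positive value under $f$, a contradiction.

Thus $\beta_k$ has a finite positive limit. By convergence of types, $\alpha_k$ has a finite positive limit and the translations converge. Comparing supports shows that the limiting translation is zero. The two-parameter families are identifiable, so (A2) holds.

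Finally, a quantile function $Q$ has $\partial Q/\partial\ln\alpha=Q>0$. Theorems 2.2 and 2.5 therefore apply along every convergent sequence $\theta_n$, which gives uniformity on compact sets. By equivariance, the coverage does not depend on $\gamma$. ∎

**Example 3.1 (gamma errors).** For every design with $p=o(n)$, the LPF estimator has limiting information
$$J=\begin{pmatrix}\beta&\beta\\ \beta&\beta^2\Psi'(\beta)\end{pmatrix}\quad(\beta\le2),\qquad J=\begin{pmatrix}2&\frac{\beta}{\beta-1}\\[2pt] \frac{\beta}{\beta-1}&\beta^2\Psi'(\beta)-\frac{\beta^2(\beta-2)}{(\beta-1)^2}\end{pmatrix}\quad(\beta>2).$$
The second formula follows from $\kappa=\{\alpha^2(\beta-2)\}^{-1}$ and $E(s\psi)=\alpha^{-1}(1,\beta/(\beta-1))^\top$. The two expressions agree at $\beta=2$.

**Example 3.2 (many batches).** Take exponential errors with scale $\alpha$, and $p$ equal batches with separate thresholds. Let $S$ be the total excess of the observations over their batch minima. Then $\ell_v\propto\alpha^{-(n-p)}e^{-S/\alpha}$, and the information in $V$ for $\ln\alpha$ is $n-p$. The LPF estimator $S/(n-p)$ attains the known-threshold bound exactly when $p=o(n)$. The maximum likelihood estimator $S/n$ has bias $-\alpha p/n$, and attains that bound only when $p=o(\sqrt n)$.

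## 4 Summary

Eliminating $o(n)$ linear location parameters by invariance loses no efficient information, whatever the design and however irregular the error density. Under (A1)–(A4), the LPF likelihood supports the usual normal and chi-squared inference. In the non-regular case, each of $\theta$ and $\gamma$ can be estimated asymptotically as well as if the other were known. For the standard three-parameter lifetime models, one interval procedure is valid for all shapes, uniformly through $\beta=1$ and $\beta=2$.

The results have the following limits. The likelihood is maximized over the expanding sets $\Theta_n$, which in Section 3 may be as large as $e^{-\sqrt n}\le\alpha,\beta\le e^{\sqrt n}$ or larger. Uniqueness of the maximizer is neither claimed nor needed. Coverage for quantiles is proved only for $p=1$. When $b\ne0$, the same restriction applies to linear functionals with a non-negligible component along $\mathbf 1$. The numerical evaluation of $\ell_v$ for large unstructured designs is not addressed.

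## Appendix A: Invariant Tests

**Lemma A.1.** *Under (A1), (A2) and (A4), there are $c,C>0$ with the following property. For every $H>0$ and all large $n$, there is a $V$-measurable event $\mathcal A_n$ such that*
$$P_{\theta_n}(\mathcal A_n^c)\le Ce^{-cH^2}+Ce^{-cn},$$
*and, for all $\theta\in\Theta$ with $|\theta-\theta_n|\ge H/\sqrt n$,*
$$P_\theta(\mathcal A_n)\le C\exp\{-cn\min(1,|\theta-\theta_n|^2)\}.$$

*Proof.* Let $T$ be any fixed vector of linear combinations of statistics $T_\rho$. The bounded differences inequality (Boucheron, Lugosi and Massart, 2013, Theorem 6.2) gives, uniformly in $\theta$,
$$P_\theta(|T-E_\theta T|\ge x)\le Ce^{-cx^2/n}. \tag{9}$$

*Nearby alternatives.* We have $E_f(\tilde ss^\top)=J$. By (4), we can therefore choose $g=(g_1,\dots,g_d)^\top$, with $g_j\in\mathcal G$, such that $B=E_f(gs^\top)$ is invertible. Put $T=(T^{g_1},\dots,T^{g_d})^\top$. Since $T$ is bounded, Lemma 2.2 and the Cauchy–Schwarz inequality give, for $\theta$ near $\theta_0$,
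$$\frac1n\frac{\partial E_\theta T}{\partial\theta^\top}=\frac1n\operatorname{Cov}_\theta\Big(T,\sum_is_\theta(Z_i)\Big)=E_\theta(gs_\theta^\top)+O\big(\sqrt{\varepsilon_n+\|f_\theta-f\|_1}\,\big).$$
Let $4c_1$ be the smallest singular value of $B$. For some $\delta>0$ and all large $n$, the displayed matrix is within $2c_1$ of $B$ in operator norm on the ball $|\theta-\theta_0|\le\delta$. On this ball,
$$|E_\theta T-E_{\theta_n}T|\ge2c_1n|\theta-\theta_n| .$$

Let $\mathcal A_n'=\{|T-E_{\theta_n}T|\le c_1H\sqrt n\}$. By (9), its complement has $P_{\theta_n}$-probability at most $Ce^{-cH^2}$. If $\theta$ is in the ball and $|\theta-\theta_n|\ge H/\sqrt n$, then $\mathcal A_n'$ implies $|T-E_\theta T|\ge c_1n|\theta-\theta_n|$. Thus (9) gives the required bound for such $\theta$.

*Distant alternatives.* For a probability law $P$ and $\rho\in C_0(\mathbb R)$, put
$$\Gamma_\rho(P)=\sup_t\int\rho(z+t)\,dP(z).$$
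We claim that there are finitely many $\rho_1,\dots,\rho_k\in C_c^\infty$ and $\eta>0$ such that
$$\max_j|\Gamma_{\rho_j}(f_\theta)-\Gamma_{\rho_j}(f)|\ge3\eta\quad\text{whenever }|\theta-\theta_0|>\delta . \tag{10}$$

Suppose not. The functional $\Gamma_\rho(P)$ is 1-Lipschitz in $\rho$ for the supremum norm, and $C_0$ has a countable dense subset contained in $C_c^\infty$. Hence there are $\vartheta_k$ outside the ball with $\Gamma_\rho(f_{\vartheta_k})\to\Gamma_\rho(f)$ for every $\rho\in C_0$.

Take $1_{[-a,a]}\le\rho\le1_{[-a-1,a+1]}$ with $a$ large. For all large $k$, some interval of length $2a+2$ then carries nearly all the mass of $f_{\vartheta_k}$, and so contains a median. The laws centred at their medians are therefore tight. Let $P$ be a subsequential limit. The translates of any $\rho\in C_0$ are uniformly bounded and equicontinuous, so $\Gamma_\rho(P)=\Gamma_\rho(f)$ for all $\rho\in C_0$.

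Consider the translation-invariant inner product $\langle P,P'\rangle=\iint\phi(x-y)\,dP(x)\,dP'(y)$ on finite signed measures, and let $P_t$ be the translate of $P$ by $t$. The choices $\rho=\phi*f$ and $\rho=\phi*P$ give
$$\langle f,f\rangle=\sup_t\langle P_t,f\rangle=\langle P,P\rangle .$$
The supremum is attained, because $\langle P_t,f\rangle$ is continuous, positive and vanishes at infinity. At a maximizing $t$ we get $\langle P_t-f,P_t-f\rangle=0$. Thus $P$ is a translate of $f$, which contradicts (A2). This proves (10).

Since $\mathbf 1\in L$, we have $\sup_{u\in L}\sum_iE_\theta\rho(Z_i+u_i)=n\Gamma_\rho(f_\theta)$. Lemma 2.1 therefore gives
$$|E_\theta T_{\rho_j}/n-\Gamma_{\rho_j}(f_\theta)|\le C\varepsilon_n\quad\text{for all }\theta\in\Theta .$$
Also $\Gamma_{\rho_j}(f_{\theta_n})\to\Gamma_{\rho_j}(f)$. Let
$$\mathcal A_n''=\{\max_j|T_{\rho_j}/n-\Gamma_{\rho_j}(f)|\le\eta\}.$$
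By (9) and (10), its complement has probability at most $Ce^{-cn}$ under $\theta_n$. The event itself has probability at most $Ce^{-cn}$ under every $\theta$ outside the ball. Take $\mathcal A_n=\mathcal A_n'\cap\mathcal A_n''$. ∎

## Appendix B: Proof of Lemma 2.3

Fix $r\in(d,q)$. Morrey's inequality (Adams and Fournier, 2003, Theorem 4.12) states the following for a continuously differentiable $G$ on a cube in $\mathbb R^d$. Both $\sup|G|$ and the Hölder seminorm of $G$ of order $1-d/r$ are at most
$$C\Big\{\int(|G|^r+|\nabla G|^r)\Big\}^{1/r},$$
where $C$ depends only on $d$, $r$ and the side length.

With $\theta=\theta_n+h/\sqrt n$, put
$$F(h,z)=f_\theta^\otimes(z),\qquad U(h,z)=F(h,z)\Big\{1+\Big|n^{-1/2}\sum_is_\theta(z_i)\Big|^r\Big\}.$$
For $G=F(\cdot,z)^{1/r}$ we have $G^r+|\nabla G|^r\le U(\cdot,z)$. The Marcinkiewicz–Zygmund inequality gives $E_\theta|n^{-1/2}\sum_is_\theta(Z_i)|^q\le Cm(\theta)$. By Hölder's inequality, for every event $\mathcal A$,
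$$\int_{\mathcal A}U(h,z)\,dz\le C\{1+m(\theta)\}\,P_\theta(\mathcal A)^{1-r/q}. \tag{11}$$
For large $n$, every point of $H_n$ lies in a unit cube contained in $H_n$.

*Continuity.* Morrey's inequality gives $\sup_{h\in H_n}F(h,z)\le C\int_{H_n}U(h,z)\,dh$. By (11), the right side is integrable over $\mathbb R^n$, and hence over $v+L$ for almost every $v$. By dominated convergence, $\ell_v$ is almost surely finite and continuous on $\Theta_n$.

*Bounded $h$.* On a fixed cube $\mathcal C$, Morrey's inequality and the mean value theorem for $x\mapsto x^r$ give
$$|F(h_1,z)-F(h_2,z)|\le C_{\mathcal C}\,|h_1-h_2|^{1-d/r}\int_{\mathcal C}U(h,z)\,dh .$$
Integrate over $z\in V+L$ and divide by $\ell_v(\theta_n)$. By (11), the Hölder constant of $\Lambda_n$ on $\mathcal C$ has bounded expectation. The Hölder constant of $e_n$ on $\mathcal C$ is $O_P(1)$. Together with the pointwise convergence in (7), this gives
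$$\sup_{h\in\mathcal C}|\Lambda_n(h)-e_n(h)|\xrightarrow{P}0 . \tag{12}$$

*Large $h$.* Let $H\ge\sqrt d$, and take $\mathcal A_n$ from Lemma A.1. Write $B_H=\{h\in H_n:|h|\ge H\}$. Morrey's inequality on unit cubes gives
$$\sup_{h\in B_{2H}}F(h,z)+\int_{B_{2H}}F(h,z)\,dh\le C\int_{B_H}U(h,z)\,dh .$$
Since $\mathcal A_n$ is $V$-measurable, it follows from (11), Lemma A.1 and (A3) that
$$E\Big[1_{\mathcal A_n}\Big(\sup_{B_{2H}}\Lambda_n+\int_{B_{2H}}\Lambda_n\Big)\Big]\le C\int_{B_H}\int_{\mathcal A_n}U\,dz\,dh\le C\int_{|h|\ge H}e^{-c|h|^2}dh+n^{d/2}e^{-cn+o(n)} .$$
The first term comes from a fixed neighbourhood of $\theta_0$ on which $m$ is bounded. The second comes from the rest of $\Theta_n$.

Let $n\to\infty$ and then $H\to\infty$. Both this bound and $P_{\theta_n}(\mathcal A_n^c)$ tend to zero. The supremum and the integral of $e_n$ over $B_{2H}$ are also negligible in probability, because $\Delta_n$ is tight. Combining these facts with (12) proves the lemma. ∎
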